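# Spectral Learning of Arbitrary Refinement HMM Taggers from Label Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a spectral algorithm that learns to label sequences drawn from an arbitrary refinement HMM. It needs no rank, singular value or mixing condition, and no hand-designed features. Besides drawing examples, it may submit sequences to a teacher, which can be any black-box tagger. It returns a stand-alone tagger of polynomial size that is as accurate as the teacher, up to $\epsilon$. With $l$ labels, $m$ hidden states, $n$ observations and length $N$, it runs in time $N^{O(\log lm)}\mathrm{poly}(n,1/\epsilon)$. Consequently, every refinement HMM can be learned to Bayes-optimal tagging accuracy from unlabeled data and an annotator. The time is polynomial for fixed $l$ and $m$, and quasi-polynomial in general. Without queries, the task is as hard as learning noisy parities, even for $l=m=2$.

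## 1 Introduction

In sequence labeling we see observations $x_1\dots x_N$ and must predict labels $a_1\dots a_N$. A refinement HMM (R-HMM) attaches a hidden state to each label, so that information can travel far along the sequence. Stratos et al. (2013) gave a spectral estimator for this model. Its guarantee requires feature functions whose conditional expectations have full rank, and their experiments show that the choice of features matters.

This leaves open where good features come from, and what can be done when the rank conditions fail. More labeled examples are unlikely to be enough, since R-HMMs can encode noisy parities. A supervised task, however, often comes with something that can label *new* sequences: an annotator, or an accurate but expensive tagger that we wish to replace.

We show that such a teacher removes the need for any condition on the R-HMM. Whenever the teacher outperforms the current spectral tagger, we use its answers on spliced sequences to build a feature that the estimator was missing. Only polynomially many features can be added in this way, so the spectral tagger catches up.

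Nothing is assumed about how the teacher works. It may be suboptimal, and it may answer arbitrarily on sequences that never occur in the data. The algorithm also does not need to learn the data distribution, which can remain cryptographically hard to learn even with the teacher's help.

The result follows from a more general theorem. From samples alone, the spectral estimator can be corrected against *any* black-box tests that distinguish it from the data, and only polynomially many corrections are ever needed.

## 2 Related Work

Spectral algorithms that use only samples rely on rank conditions (Hsu et al., 2012; Cohen et al., 2012; Stratos et al., 2013), or on random emissions and structured transitions (Sharan et al., 2017; Bhaskara et al., 2019). Some restriction is necessary if noisy parities are hard (Kearns et al., 1994; Mossel and Roch, 2006).

The closest work is on HMMs with conditional queries. Kakade et al. (2023) introduced this problem, and Liu and Moitra (2025) solved it in fully polynomial time for all HMMs. Golowich et al. (2025) treat logit queries to models of low logit rank. These oracles describe the continuations of a chosen prefix, so they determine the whole distribution, which the algorithms then learn. A tagger reveals much less. If the labels are independent of the observations, it says nothing about their distribution. To our knowledge, no comparable guarantee was known for label queries, even with a Bayes-optimal teacher.

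Deterministic and weighted automata can be learned from queries (Angluin, 1987; Beimel et al., 2000). An HMM tagger instead *compares* weighted automata. Such comparisons can express nondeterministic automata, which are cryptographically hard to learn with membership queries under general input distributions (Angluin and Kharitonov, 1995). We therefore exploit the structure of the data and not that of the teacher. Goldreich and Levin (1989) do this for parities. Boix-Adserà (2024) develops a general framework for distillation.

We borrow several tools. Growing a table from counterexamples is due to Angluin (1987), and analyzing them by bisection to Rivest and Schapire (1993). Bousquet et al. (2020) study games between a generator and a discriminator. The passage from indistinguishability to low loss follows Gopalan et al. (2023). We also use hierarchical tensors (Hackbusch and Kühn, 2009), barycentric spanners (Awerbuch and Kleinberg, 2008), and well-conditioned bases for $\ell_1$ subspaces (Dasgupta et al., 2009).

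## 3 The Model

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $[[\cdot]]$ for an indicator. A *measure* is a real function on a finite set, possibly with negative values. We put $\langle f,\mu\rangle=\sum_u f(u)\mu(u)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf e_z$ is a standard basis vector.

A *probe* is a randomized procedure that maps a string to a number in $[-1,1]$, using fresh randomness on each call. We use the same letter for a probe and for its mean as a function of the string.

Running times are expected times. Real arithmetic has unit cost, and an SVD takes polynomial time.

### 3.2 R-HMMs and Width

An R-HMM is a Markov chain on pairs $s_i=(a_i,h_i)\in[l]\times[m]$, with $l\ge2$. Each $x_i\in[n]$ is emitted independently given $s_i$. We fix $N\ge2$ and allow the transition and emission probabilities to depend on $i$. Shorter sequences can be padded using one extra label and one extra observation.

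Let $z_i=(a_i,x_i)$ and $\Sigma=[l]\times[n]$, and let $p$ be the distribution of $z\in\Sigma^N$.

Bisect $[N]$ repeatedly to obtain a binary tree of intervals, of depth $D=\lceil\log_2N\rceil$. For a node $I$, let $z_I$ be the symbols inside $I$ and $z_{I^c}$ the others. Extending the terminology of Stratos et al. (2013) from positions to intervals, we call $z_{I^c}$ the *destiny* of $I$.

**Definition.** *Let $R\ge2$. A distribution on $\Sigma^N$ has width $R$ if, for each node $I$, there is a latent variable $H_I$ with at most $R$ values given which $z_I$ and $z_{I^c}$ are independent.*

Every R-HMM has width $R=(lm)^2$: for $I=\{i,\dots,j\}$, take $H_I=(s_i,s_j)$. This is the only property of the model that we use.

### 3.3 Learning from a Teacher

A *tagger* $T$ maps $[n]^N$ to $[l]^N$. It may be randomized, independently on each call. Define

$$\mathrm{acc}_T(z)=\frac1N\sum_{i=1}^N\Pr[T(x)_i=a_i].$$

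The *accuracy* of $T$ is $\langle\mathrm{acc}_T,p\rangle$. Our main result is the following.

**Theorem 3.1.** *There is an algorithm with the following guarantee. Let $p$ be any distribution of width $R$ on labeled sequences, let $T$ be any tagger, and let $\epsilon,\eta\in(0,1)$. Given $R$, samples from $p$ and query access to $T$, the algorithm returns a tagger $S$ such that, with probability at least $1-\eta$,*

$$\langle\mathrm{acc}_S,p\rangle\ \ge\ \langle\mathrm{acc}_T,p\rangle-\epsilon .$$

*Its time, samples and queries are bounded by $N^{O(\log R)}\,\mathrm{poly}(l,n,1/\epsilon,1/\eta)$. The tagger $S$ makes no queries, has $O(N(R^3+R|\Sigma|))$ parameters, and labels a sequence in time $O(N(R^3+Rl))$.*

## 4 Decoding and Counterexamples

A *tree form* has a matrix $C_I$ with at most $R$ rows at each node, and with one row at the root. It defines

$$Q_I(z_I)=C_I\mathbf e_{z_I}\quad\text{at a leaf},\qquad Q_I(z_I)=C_I\big(Q_J(z_J)\otimes Q_{J'}(z_{J'})\big)$$

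at a node with children $J,J'$. The value at the root is a measure $Q$ on $\Sigma^N$. The tagger of the tree form is

$$S(x)_i=\arg\max_{a\in[l]}\ \mu(a,i),\qquad \mu(a,i)=\sum_{a_1\dots a_N:\,a_i=a}Q(a_1\dots a_N,x).$$

Since $Q$ is multilinear in the leaf vectors, one inside pass and one outside pass compute all of these marginals in time $O(N(R^3+Rl))$.

**Proposition 4.1.** *If $\hat p$ is a positive multiple of $Q$, then $\langle\mathrm{acc}_T-\mathrm{acc}_S,\hat p\rangle\le0$ for every tagger $T$.*

*Proof.* We have $\langle\mathrm{acc}_T,Q\rangle=\frac1N\sum_x\sum_i\sum_a\Pr[T(x)_i=a]\,\mu(a,i)$. The tagger $S$ maximizes each innermost sum, whatever the signs of the marginals. ∎

An *$\epsilon$-counterexample* to $\hat p$ is a probe $c$ with $|\langle c,p-\hat p\rangle|\ge\epsilon$. The next theorem is proved in sections 5 and 6.

**Theorem 4.1.** *Let $p$ have width $R$. There is an algorithm that draws samples from $p$ and works in rounds. In each round it proposes a measure $\hat p$, given up to a positive factor by a tree form. It is then either stopped or given black-box access to an $\epsilon$-counterexample, which it may also call in later rounds. With probability at least $1-\eta$, the number of rounds is*

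$$O\big(NR\,(\log N\log R+\log(1/\epsilon))\big).$$

*Its time, samples and calls are bounded by $N^{O(\log R)}\,\mathrm{poly}(|\Sigma|,1/\epsilon,1/\eta)$.*

*Proof of theorem 3.1.* Run this algorithm with parameters $\epsilon/2$ and $\eta/2$. In each round, let $S$ be the tagger of the proposed tree form. The function $c=\mathrm{acc}_T-\mathrm{acc}_S$ is a probe that makes one query to $T$. Estimate $\langle c,p\rangle$ to within $\epsilon/4$, with total failure probability $\eta/2$ over all rounds.

If the estimate is at most $3\epsilon/4$, return $S$. Otherwise $\langle c,p\rangle\ge\epsilon/2$, and proposition 4.1 makes $c$ an $\epsilon/2$-counterexample. ∎

## 5 Spectral Estimation with Learned Features

Section 5.1 bounds the number of useful features. Section 5.2 estimates a tree form from given features. Section 5.3 obtains a new feature from a black box. Throughout, set

$$K=128R^4,\qquad e_d=\frac{\epsilon}{2}\,(128K^2R^2)^{-d},\qquad\delta=e_D.$$

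Thus $1/\delta=N^{O(\log R)}/\epsilon$.

### 5.1 Destiny Features

Each node $I$ holds a list $\Psi_I$ of probes on its destiny, called *features*. The root holds only the constant $1$. A feature $\psi$ defines a measure on $\Sigma^I$,

$$p_\psi(u)=\mathbf E\big[\,[[z_I=u]]\;\psi(z_{I^c})\big],\qquad\|p_\psi\|_1\le1.$$

All these measures lie in the space $W_I$ spanned by the conditional distributions of $z_I$ given $H_I$. Its dimension is at most $R$.

Call $\psi$ *novel* for $\Psi_I$ if there are a function $f:\Sigma^I\to[-1,1]$ and a number $s\ge\delta$ with

$$|\langle f,p_\psi\rangle|\ge2Rs,\qquad|\langle f,p_\phi\rangle|\le s\quad\text{for all }\phi\in\Psi_I.$$

**Proposition 5.1.** *A list built by appending novel features has length at most $R\log_2(R/\delta)$.*

*Proof.* Let $k=\dim W_I$. By Auerbach's lemma, $W_I$ has a basis $\mu_1,\dots,\mu_k$ of unit vectors in $\ell_1$ whose coordinate functionals have norm one. In these coordinates, consider the largest absolute determinant of $k$ vectors chosen from $\{\delta\mu_i\}\cup\{p_\phi:\phi\in\Psi_I\}$. It starts at $\delta^k$ and never exceeds $k!\le R^k$.

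Expand a novel $p_\psi$ in a maximizing basis. Each basis vector has inner product at most $s$ with $f$ in absolute value. Some coefficient therefore has absolute value at least $2$. Exchanging that basis vector for $p_\psi$ at least doubles the determinant. ∎

### 5.2 Estimation of the Operators

We need projections onto subspaces of measures that are bounded in $\ell_1$ and can be applied to a black box.

A *frame* at $I$ consists of a distribution $\rho$ on $\Sigma^I$, a vector function $\nu$ with $\|\nu(u)\|\le1$, and a symmetric matrix $A$. It is *$L$-conditioned* if $\mathbf E_\rho[\nu\nu^\top]\succeq\mathrm{id}/L$ and $\|A\|\le L$. Put $q(u)=\rho(u)\nu(u)$. The frame defines an operator on measures and its adjoint:

$$(\Pi\mu)(u)=q(u)^\top A\sum_{u'}\nu(u')\mu(u'),\qquad(\Pi^*f)(u)=\mathbf E_{u'\sim\rho}\big[\nu(u)^\top A\,\nu(u')\,f(u')\big].$$

Hence $\|\Pi\mu\|_1\le L\|\mu\|_1$. If $f$ is a probe, then $\Pi^*f/L$ is a probe that uses one draw from $\rho$ and one call to $f$.

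Frames are built from the leaves upward. Each node first receives a *raw frame* $(\rho',\nu',A')$, with $q'=\rho'\nu'$ and operator $\Pi'_I$.

- At a leaf, $\rho'$ is uniform, $\nu'(z)=\mathbf e_z$ and $A'=|\Sigma|\,\mathrm{id}$. Then $\Pi'_I=\mathrm{id}$, and the raw frame is $L_I$-conditioned for $L_I=|\Sigma|$.
- At an internal node, the raw frame is the tensor product of the children's frames, which will be $K$-conditioned. Then $\Pi'_I=\Pi_J\otimes\Pi_{J'}$, and we put $L_I=K^2$.

For a feature $\psi$, define the observable vector

$$y_\psi=A'\,\mathbf E\big[\nu'(z_I)\,\psi(z_{I^c})\big],\qquad\text{so that}\qquad\Pi'_Ip_\psi=y_\psi^\top q'.$$

The matrix $Y$ with columns $y_\psi$, $\psi\in\Psi_I$, has rank at most $R$. Figure 1 uses it to reduce the raw frame to dimension at most $R$. The singular values of $Y$ are never inverted.

> **Input:** a raw frame with $L=L_I$, and the list $\Psi_I$. Put $\delta'=\delta/(2K^2L)$.
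>
> **[Singular Value Decomposition]** Estimate $Y$ to within $\delta'$ in spectral norm. Let $U$ hold the top $r=\min(R,\dim\nu')$ left singular vectors of the estimate, completed to $r$ orthonormal columns if necessary.
>
> **[Change of Basis]** Find $B$ such that $C=(UB)^\top$ satisfies
> $$\|\xi\|\le\mathbf E_{\rho'}|\xi^\top C\nu'|\le8R\|\xi\|\qquad\text{for all }\xi\in\mathbb R^r.\tag{1}$$
>
> **[Normalization]** Set $\nu=C\nu'/\|C\nu'\|$, with $\nu=0$ where $C\nu'=0$. Let $\rho$ be proportional to $\rho'\|C\nu'\|$. Estimate $\mathbf E_\rho[\nu\nu^\top]$ to within $\delta'$ by an empirical average, and let $A$ be the inverse of the estimate.
>
> **Output:** the matrix $C_I=C$ and the frame $(\rho,\nu,A)$, with operator $\Pi_I$.

Figure 1: The estimation step at a node other than the root.

**Proposition 5.2.** *With probability at least $1-\eta$, at every node other than the root the frame of figure 1 is $K$-conditioned and*

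$$\|(\mathrm{id}-\Pi_I)\,\Pi'_I\,p_\psi\|_1\le\delta\qquad\text{for all }\psi\in\Psi_I.\tag{2}$$

*Sampling from $\rho$ and evaluating $\nu$ take time $N^{O(\log R)}\mathrm{poly}(|\Sigma|)$ and call no features. The cost of the construction, including calls to features, is polynomial in this time, the list lengths, $1/\delta$ and $1/\eta$.*

The proof is in the appendix.

At the root we estimate $y_1$ by $\hat y$ to within $\delta$, and set $\hat p=\hat y^\top q'$. Since $\|\nu'\|\le1$,

$$\|\hat p-\Pi'_{[N]}p\|_1\le\delta.\tag{3}$$

At every other node, $q$ is a positive multiple of $C_Iq'$. So $\hat p$ is a positive multiple of the tree form with matrices $C_I$ and root matrix $\hat y^\top$.

### 5.3 Extracting a Feature

A counterexample depends jointly on an interval and its destiny, whereas a feature may depend only on the destiny. The next proposition separates the two.

**Proposition 5.3.** *Let $(u,w,v)$ be random strings such that $u$ is independent of $(w,v)$ given a latent variable with at most $R$ values. Let $g$ and $\psi$ be probes with $|\mathbf E[g(u,w)\psi(v)]|\ge\gamma>0$. Using $\mathrm{poly}(R,1/\gamma,1/\eta)$ samples, calls and arithmetic operations, one can find a string $w^*$ and a probe $b$ such that, with probability at least $1-\eta$,*

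$$\mathbf E\big[g(u,w^*)\,b(w)\,\psi(v)\big]\ge\frac{\gamma}{2R}.$$

*A call to $b$ makes $\mathrm{poly}(R,1/\gamma,1/\eta)$ calls to $g$ and none to $\psi$.*

The proof is in the appendix. It matters that the bound is linear in $\gamma$. A bound of order $\gamma^2$, applied at each of the $D$ levels, would lead to exponential running time.

## 6 The Learning Algorithm

A *discrepancy of size $e$* at $I$ is a probe $f$ on $\Sigma^I$, together with a feature $\psi\in\Psi_I$, such that

$$|\langle f,(\mathrm{id}-\Pi'_I)\,p_\psi\rangle|\ge e.$$

Leaves have no discrepancy of positive size. The algorithm in figure 2 pushes a discrepancy down the tree until it yields a novel feature.

> Start with empty lists at all nodes other than the root. In each round:
>
> **[Estimation]** Build all frames by figure 1 and propose $\hat p$. On receiving a counterexample $c$, set $I=[N]$, $f=c$ and $\psi=1$.
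>
> **[Descent]** Let $I$ have depth $d$ and children $J,J'$.
>
> 1. Form the probes
> $$g_J=\frac{((\mathrm{id}-\Pi_J^*)\otimes\mathrm{id})f}{2K^2},\qquad g_{J'}=\frac{(\Pi_J^*\otimes(\mathrm{id}-\Pi_{J'}^*))f}{2K^2}.$$
> Estimate their inner products with $p_\psi$ to within $e_d/(16K^2)$. Let $g$ be the one with the larger absolute estimate. Rename the children so that $g$ belongs to $J$, and write its arguments as $g(z_J,z_{J'})$.
> 2. Apply proposition 5.3 to $(z_J,z_{J'},z_{I^c})$ with $\gamma=e_d/(8K^2)$. Put $f'=g(\cdot,w^*)$ and $\psi'=b\,\psi$.
> 3. Estimate $\langle f',p_\phi\rangle$ to within $e_{d+1}$ for each $\phi\in\Psi_J$. If no estimate exceeds $3e_{d+1}$ in absolute value, append $\psi'$ to $\Psi_J$ and end the round. Otherwise choose a $\phi$ whose estimate does, and repeat the descent with $(I,f,\psi)=(J,f',\phi)$.

Figure 2: Learning from counterexamples.

*Proof of theorem 4.1.* Suppose first that all estimates and subroutines succeed. We claim that whenever the descent is at depth $d$, the pair $(f,\psi)$ is a discrepancy of size $e_d$. At the root this follows from Eq. (3) and $\delta\le\epsilon/2$.

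For the inductive step, use

$$\mathrm{id}-\Pi_J\otimes\Pi_{J'}=(\mathrm{id}-\Pi_J)\otimes\mathrm{id}+\Pi_J\otimes(\mathrm{id}-\Pi_{J'}).$$

One of the inner products in step 1 is therefore at least $e_d/(4K^2)$ in absolute value, and the chosen one is at least $e_d/(8K^2)$. Both $g_J$ and $g_{J'}$ are probes, because $K(1+K)\le2K^2$. Proposition 5.3 applies with the latent variable $H_J$ and gives

$$\langle f',p_{\psi'}\rangle\ge\frac{e_d}{16K^2R}=8R\,e_{d+1}.$$

If step 3 appends $\psi'$, then $|\langle f',p_\phi\rangle|\le4e_{d+1}$ for all $\phi\in\Psi_J$. So $\psi'$ is novel, with $s=4e_{d+1}\ge\delta$.

Otherwise the chosen $\phi$ has $|\langle f',p_\phi\rangle|\ge2e_{d+1}$. For either choice in step 1, $f'=(\mathrm{id}-\Pi_J^*)f_0$ for some function $f_0$ bounded by $1$. Eq. (2) then gives $|\langle f',\Pi'_Jp_\phi\rangle|\le\delta\le e_{d+1}$. Hence $(f',\phi)$ is a discrepancy of size $e_{d+1}$ at $J$, which proves the claim.

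The second case cannot occur when $J$ is a leaf. Every counterexample thus adds a novel feature to one of fewer than $2N$ lists. By proposition 5.1, there are at most $2NR\log_2(R/\delta)$ counterexamples, which is the stated bound.

It remains to check that probes stay cheap. A probe keeps the frames and the counterexample of the round in which it was made, and frames never call features. The probe $g$ makes two calls to $f$ and at most three draws from frames. So at any depth, a call to $g$ costs $O(2^D)=O(N)$ draws and calls to a counterexample.

By induction, a feature at depth $d$ is a product of $d$ probes $b$. Each makes $\mathrm{poly}(1/\delta,1/\eta)$ calls to some $g$, and no $g$ calls a feature. Costs therefore do not compound from round to round.

All estimates use fresh samples and Hoeffding's inequality. Divide $\eta$ among the polynomially many estimates and subroutine calls. The algorithm halts with failure if it exceeds the bound on rounds or tries to descend from a leaf. The total cost is $N^{O(\log R)}\mathrm{poly}(|\Sigma|,1/\epsilon,1/\eta)$. ∎

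## 7 Learning from an Annotator

An *annotator* answers a query $x$ with an independent draw from $p(a_1\dots a_N\mid x)$. When $p(x)=0$, it may draw from any distribution depending on $x$. The *Bayes accuracy* is the largest accuracy of any tagger.

**Theorem 7.1.** *For every R-HMM, unlabeled samples and an annotator suffice to find, with probability at least $1-\eta$, a tree form whose tagger is within $\epsilon$ of the Bayes accuracy. The time is $N^{O(\log lm)}\mathrm{poly}(n,1/\epsilon,1/\eta)$.*

*Proof.* One query turns an unlabeled sample into a sample from $p$. Let $T$ make $O(\epsilon^{-2}\log(l/\epsilon))$ queries on its input and take a plurality vote at each position. For any $x$ with $p(x)>0$ and any position, all label frequencies are within $\epsilon/8$ of their posterior probabilities, except with probability $\epsilon/4$. So $T$ is within $\epsilon/2$ of the Bayes accuracy. Apply theorem 3.1 with $\epsilon/2$ and $R=(lm)^2$. ∎

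The standard parity construction (Kearns et al., 1994; Mossel and Roch, 2006) shows that queries are needed. The noisy parity assumption concerns a secret uniform $\sigma\in\{0,1\}^k$. It states that no polynomial-time algorithm distinguishes independent pairs $(x,\langle\sigma,x\rangle\oplus\zeta)$ from uniform pairs. Here $x\in\{0,1\}^k$ is uniform and $\zeta$ equals $1$ with probability $1/4$.

**Proposition 7.1.** *Under the noisy parity assumption, no polynomial-time algorithm that uses only labeled samples comes within $1/16$ of the Bayes accuracy, with probability $2/3$, on all R-HMMs with $l=m=n=2$.*

*Proof.* Let $N=2k$. For $i\le k$, let $a_i=x_i$ be a uniform bit and let $h_i=h_{i-1}\oplus\sigma_ia_i$, with $h_0=0$. Let $a_{k+1}=h_k\oplus\zeta$, and copy this label to all later positions. Set $x_i=h_i=0$ for $i>k$.

Each noisy parity pair gives one labeled sequence, and the Bayes accuracy is $7/8$. A tagger within $1/16$ of this has accuracy at least $5/8$ on the second half. On fresh sequences made from uniform pairs, every tagger has accuracy $1/2$ there. Testing the learned tagger distinguishes the two cases. ∎

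On this same class, theorem 7.1 runs in polynomial time.

## 8 Conclusion

A spectral learner can construct its own features from any tagger that currently beats it. On data from an arbitrary R-HMM, it can therefore match any teacher, and with an annotator it reaches the Bayes accuracy. No condition on the parameters is required.

The running time is not fully polynomial. The factor $\log lm$ in the exponent comes from losing a power of $R$ at each level of the tree, and we do not know whether it can be removed.

## Appendix

*Proof of proposition 5.2.* We proceed upward through the tree, dividing $\eta$ among the estimates. The raw frame is $L$-conditioned by induction.

*Change of basis.* Put $\mathcal N(\xi)=\mathbf E_{\rho'}|\xi^\top U^\top\nu'|$. Then $\mathcal N(\xi)\le\|\xi\|$, and for $\xi\ne0$,

$$\mathcal N(\xi)\ge\mathbf E_{\rho'}(\xi^\top U^\top\nu')^2/\|\xi\|\ge\|\xi\|/L.$$

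By Hoeffding's inequality and a net of the unit sphere, $\mathrm{poly}(R,L,\log(N/\eta))$ draws from $\rho'$ give an empirical norm $\hat{\mathcal N}$ within a factor $2$ of $\mathcal N$ everywhere.

For such an explicitly given norm on $\mathbb R^r$, ellipsoidal rounding finds in polynomial time an invertible $B_0$ with $\|\xi\|\le\hat{\mathcal N}(B_0\xi)\le2r\|\xi\|$ (Grötschel et al., 1988, section 4.6). Then $B=2B_0$ satisfies Eq. (1). The lower bound on $\mathcal N$ also gives $\|C\|\le8RL$.

*Conditioning.* Let $Z=\mathbf E_{\rho'}\|C\nu'\|$. Applying Eq. (1) to the coordinate vectors shows that $1\le Z\le8R^2$. Since $q=Cq'/Z$,

$$\|\xi^\top q\|_1=\mathbf E_\rho|\xi^\top\nu|\ge\|\xi\|/(8R^2).\tag{4}$$

By Jensen's inequality, $G=\mathbf E_\rho[\nu\nu^\top]\succeq(2/K)\,\mathrm{id}$. Its estimate $\hat G$ is within $\delta'\le1/K$, so $\|A\|\le K$. The new frame is $K$-conditioned.

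*Eq. (2).* We have $\Pi_I(\xi^\top q)=(AG\xi)^\top q$ and $\|\mathrm{id}-AG\|=\|A(\hat G-G)\|\le K\delta'$. Together with Eq. (4), this gives

$$\|(\mathrm{id}-\Pi_I)\mu\|_1\le K^2\delta'\|\mu\|_1\tag{5}$$

for every $\mu$ in the span of the coordinates of $q$.

Since $Y$ has rank at most $r$, its estimate $\hat Y$ satisfies $\|(\mathrm{id}-UU^\top)\hat Y\|\le\delta'$. Hence $\|(\mathrm{id}-UU^\top)y_\psi\|\le2\delta'$. Write

$$\Pi'_Ip_\psi=(UU^\top y_\psi)^\top q'+\big((\mathrm{id}-UU^\top)y_\psi\big)^\top q'.$$

The first term lies in the span of the coordinates of $q$ and has $\ell_1$ norm at most $\|y_\psi\|\le L$. The second has $\ell_1$ norm at most $2\delta'$. By Eq. (5), the left side of Eq. (2) is at most $K^2L\delta'+2(1+K)\delta'\le\delta$.

*Cost.* To sample from $\rho$, draw $u$ from $\rho'$ and accept it with probability $\|C\nu'(u)\|/(8RL)$. The expected number of trials is at most $8RL$. At an internal node $L=K^2$, and a trial uses one draw from each child. A draw therefore costs $R^{O(D)}\mathrm{poly}(|\Sigma|)$. The function $\nu$ is evaluated in one upward pass through the matrices $C$. All remaining estimates are averages of bounded matrices of polynomial dimension. ∎

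*Proof of proposition 5.3.* Let $H$ be the latent variable, let $\pi_h=\Pr[H=h]$, and put $\kappa=\gamma/(20R)$. Call $h$ *common* if $\pi_h\ge\kappa/R$. The other values have total probability at most $\kappa$. Let $k\le R$ be the number of common values, and define $\chi(w)\in[-1,1]^k$ for each fixed string $w$ by

$$\chi_h(w)=\mathbf E_u[g(u,w)\mid H=h].$$

A coordinate indexed by an uncommon value is read as $0$. The algorithm never computes $H$ or $\chi$.

For a string $w'$ and a possibly randomized real function $t$, define

$$F(w',t)=\mathbf E\big[g(u,w')\,t(w)\,\psi(v)-(|t(w)|-1)_+\big].$$

We show that $F$ is large somewhere on a class over which we can optimize it.

*Step 1: a basis.* Draw $w_1,\dots,w_M$ from the distribution of $w$, where $M=\lceil3R^2/(\kappa^2\eta)\rceil$. From the pool $\{\kappa\mathbf e_h\}\cup\{\chi(w_i)\}$, choose a basis $\beta^1,\dots,\beta^k$ of largest absolute determinant. Let $\theta^1,\dots,\theta^k$ be the dual basis, and put $t_j(w)=\langle\theta^j,\chi(w)\rangle$. Then

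$$\chi(w)=\sum_j t_j(w)\,\beta^j.\tag{6}$$

By Cramer's rule, every vector in the pool has coefficients in $[-1,1]$. Thus $\|\theta^j\|_\infty\le1/\kappa$ and $|t_j|\le R/\kappa$.

Call $w$ *bad* if some $|t_j(w)|>1$. Adding a bad $w_{M+1}$ to the sample strictly increases the largest determinant. The index $M+1$ then belongs to every maximizing basis of the enlarged pool. At most $k$ indices can have that property. By exchangeability, a fresh $w$ is bad with probability at most $R/(M+1)$, averaged over the sample.

By Markov's inequality, with probability at least $1-\eta/3$ the bad set has probability at most $\kappa^2/R$. In that case

$$\mathbf E\,(|t_j(w)|-1)_+\le\kappa\qquad\text{for all }j.\tag{7}$$

*Step 2: a good basis vector.* By conditional independence, $|\mathbf E[\chi_H(w)\psi(v)]|\ge\gamma-\kappa$. By Eq. (6), some $j$ satisfies

$$|\mathbf E[\beta^j_H\,t_j(w)\,\psi(v)]|\ge(\gamma-\kappa)/R\ge19\kappa.$$

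If $\beta^j$ were of the form $\kappa\mathbf e_h$, Eq. (7) would bound the left side by $\kappa(1+\kappa)$. So $\beta^j=\chi(w')$ for one of the sampled strings $w'$.

Replace $\chi_H(w')$ by $g(u,w')$ in this expectation. By conditional independence, only uncommon values of $H$ contribute to the change. By Eq. (7), they contribute at most $2\kappa$. Choose a sign so that $\theta=\pm\theta^j$ and $t=\langle\theta,\chi\rangle$ make the expectation positive. Using Eq. (7) once more, $F(w',t)\ge16\kappa$.

*Step 3: a computable approximation.* Draw $u_1,\dots,u_{M'}$ independently from the distribution of $u$, where $M'=\lceil(3R/(\kappa^3\eta))^2\rceil$. For $\alpha\in\mathbb R^{M'}$, let $t_\alpha(w)$ be the random value obtained by calling $g$ once on each $(u_i,w)$ and summing the answers with weights $\alpha_i$.

Let $H_i$ be the latent value accompanying $u_i$, and consider $\alpha_i=\theta_{H_i}/(M'\pi_{H_i})$. Then $|\alpha_i|\le R/(\kappa^2M')$. For fixed $w$, the summands of $t_\alpha(w)$ are independent, and their sum has mean $t(w)$. Hence

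$$\mathbf E|t_\alpha(w)-t(w)|\le\frac{R}{\kappa^2\sqrt{M'}}\le\frac{\kappa\eta}3.$$

With probability at least $1-\eta/3$ over the pairs $(u_i,H_i)$, the conditional expectation of this error is at most $\kappa$. The integrand of $F$ is $2$-Lipschitz in $t(w)$. So $F(w',t_\alpha)\ge14\kappa$ for some $\alpha$ with $\|\alpha\|_1\le R/\kappa^2$.

*Step 4: optimization.* Form an empirical version of $F$ from fresh samples and probe calls. Maximize it over $w'\in\{w_1,\dots,w_M\}$ and $\|\alpha\|_1\le R/\kappa^2$. For each $w'$ this is a linear program.

By Hoeffding's inequality and a net of the $M'$-dimensional ball, polynomially many samples make the empirical objective uniformly accurate to within $\kappa$, with probability at least $1-\eta/3$. The maximizer $(w^*,\alpha^*)$ then has $F(w^*,t_{\alpha^*})\ge12\kappa$.

Let the probe $b$ compute $t_{\alpha^*}$ and clip the result to $[-1,1]$. For $|y|\le1$ and any real $\tau$, we have $y\cdot\mathrm{clip}(\tau)\ge y\tau-(|\tau|-1)_+$. Therefore

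$$\mathbf E[g(u,w^*)\,b(w)\,\psi(v)]\ge12\kappa\ge\frac{\gamma}{2R}.\qquad∎$$
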